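# The Price of Forgetting in the Boundary Point Method for Minimum-Norm Fixed Points of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

Let $C$ be a bounded closed convex set with interior points in a real Hilbert space $H$, and suppose that $0\notin C$. He and Zhu (2013) approximate the minimum-norm fixed point of a nonexpansive mapping $T:C\to C$ by a modified Mann iteration whose anchor is determined by a maximum over all past iterates. We determine how much of this past can be forgotten. Their theorem remains true for a sliding window whose length tends to infinity, however slowly. It fails for every bounded window, on every such $C$, when $\dim H\ge3$. For a window of length $m$ in infinite dimension, the worst-case limiting residual has exact order $m^{-1/3}$. Finally, we consider all continuous time-invariant anchor rules with fading memory. One of them finds the minimum-norm fixed point of every $T$ whose fixed points are interior, from every interior starting point and for all admissible step sizes, if and only if $\dim H\le2$.

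## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$. We consider mappings $T:C\to C$ that are *nonexpansive*, meaning $\|Tx-Ty\|\le\|x-y\|$, and whose fixed point set $\operatorname{Fix}(T)$ is nonempty. The element of least norm in this set is denoted by $x^\dagger$.

Following Halpern [1], one obtains strong convergence by pulling the iterates toward an *anchor* $u\in C$. Kim and Xu [2] combined this device with Mann's iteration, and Moudafi [3] let the anchor depend contractively on the iterate. To find $x^\dagger$ one wants $u=0$, which is unavailable when $0\notin C$. He and Zhu [4] therefore put

$$h(x)=\inf\{\lambda\in[0,1]:\lambda x\in C\}\tag{1}$$

and introduced the *boundary point method*

$$y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\quad x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\quad \lambda_n=\max_{0\le j\le n}h(x_j).\tag{2}$$

They proved that $x_n\to x^\dagger$ under the conditions

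- (D1) $\alpha_n/(1-\lambda_n)\to0$;
- (D2) $\sum\alpha_n(1-\lambda_n)=\infty$;
- (D3) $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

The maximum in (2) has a drawback: one iterate with $h(x_j)$ close to $1$ weakens the pull toward the origin forever. It is natural to discard old iterates. He and Yang [5] studied a Halpern-type scheme with $\lambda_n=h(x_n)$, under an additional hypothesis on the increments of $\lambda_n$.

Our purpose is to find the limits of this improvement. We prove three results.

1. A window of the last $m_n+1$ iterates suffices whenever $m_n\to\infty$, and (D1) can then be weakened to $\alpha_n\to0$ (Theorem 8). A bounded window fails on every convex body missing the origin in dimension at least three, although (D1)–(D3) hold. The resulting error does not decrease with the window length (Theorem 12).
2. A window of length $m$ leaves a limiting residual $O(m^{-1/3})$. This order is attained on every convex body missing the origin in infinite dimension (Theorems 8 and 13).
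3. No redesign of the anchor with fading memory helps. A reliable rule of this kind, in the sense of Definition 7, exists on a convex body $C$ exactly when $0\in C$ or $\dim H\le2$ (Theorem 14).

Our counterexamples apply to all admissible step sequences of sufficiently small total variation. These include $\alpha_n=(n+N)^{-a}$ for $0<a\le1$ and large $N$.

Suzuki [6] showed that irregular prescribed step sizes can destroy the convergence of Halpern's iteration. Here the step sizes are regular, and the iteration creates the oscillation itself. As in [2, 4], the averaging weight in $y_n$ tends to zero. Schemes with a fixed averaging weight tolerate irregular steps [7] and lie outside our lower bounds, as do schemes with adaptive step sizes such as [8].

Section 2 collects the tools. Section 3 states the algorithm and proves the upper bounds, and Section 4 shows that they cannot be improved.

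## 2. Preliminaries

We use the following notation.

1. $P_K$ is the metric projection onto a closed convex set $K$.
2. A *convex body* is a bounded closed convex set with nonempty interior.
3. $V_k=\sum_{j\ge k}|\alpha_{j+1}-\alpha_j|$.
4. A sequence $\{\alpha_n\}\subset(0,1)$ is *admissible* if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $V_0<\infty$.

Conditions (D1)–(D3) imply admissibility. All step sequences below are admissible, so $\alpha_j\le V_k$ for $j\ge k$.

**Lemma 1** (see [9]). *The projection $P_K$ is nonexpansive, and a point $z\in K$ equals $P_Kx$ exactly when $\langle x-z,y-z\rangle\le0$ for all $y\in K$. If $T:C\to C$ is nonexpansive and $\|x_n-Tx_n\|\to0$, then every weak cluster point of $\{x_n\}$ is fixed by $T$.*

**Lemma 2** (see [10]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

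**Lemma 3** (see [11]). *A continuous convex function on an open convex subset of $H$ is Fréchet differentiable on a dense subset.*

**Lemma 4.** *Let $a_n\ge0$ satisfy $a_{n+1}\le a_n+\alpha_nc_n+\sigma_n$ for large $n$, where $\{c_n\}$ is bounded and $\sigma_n\ge0$ is summable. Let $\varepsilon,\delta>0$ and let $q\ge1$ be an integer. Suppose that, for large $n$,*

$$\min_{n\le j<n+q}a_j\ge\varepsilon\quad\Longrightarrow\quad\sum_{j=n}^{n+q-1}c_j\le-q\delta .$$

*Then $\limsup a_n\le\varepsilon$.*

*Proof.* Put $L=\delta+\sup|c_n|$. Let $k$ be large and suppose $a_j\ge\varepsilon$ for $k\le j<n$. Split this range into blocks of length $q$ and a shorter remainder. Replacing $\alpha_j$ by its first value in each full block gives $\sum_{j=k}^{n-1}\alpha_j(c_j+\delta)\le2qLV_k$. Hence

$$a_n\le a_k-\delta\sum_{j=k}^{n-1}\alpha_j+\eta_k,\qquad \eta_k=2qLV_k+\sum_{j\ge k}\sigma_j\to0 .$$

It follows that $a_n<\varepsilon$ infinitely often. If $a_n\ge\varepsilon$ and $k-1$ is the last earlier index with $a_{k-1}<\varepsilon$, then $a_n\le\varepsilon+L\alpha_{k-1}+\sigma_{k-1}+\eta_k$. Here $k\to\infty$ with $n$. ∎

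## 3. Iterative Algorithm

We begin with some properties of $h$. For a convex body $C$ with $0\notin C$, extend $h$ to the open cone $O=\bigcup_{t>0}t\operatorname{int}C$ by $h(x)=\inf\{\lambda>0:\lambda x\in C\}$. Then $h(tx)=h(x)/t$, and $h<1$ on $\operatorname{int}C$.

**Lemma 5.** *The function $h$ is convex and locally Lipschitz on $O$. If $\dim H\ge2$, there is $b\in C\cap O$ such that:*

*(i) $h(b)=1$ and $b\ne P_C0$;*

*(ii) $h$ is Fréchet differentiable at $b$, and $b,\nabla h(b)$ are linearly independent;*

*(iii) every $x$ near $b$ with $h(x)<1$ lies in $\operatorname{int}C$.*

*Proof.* The function $1/h(x)=\max\{t>0:x\in tC\}$ is positive and concave, so $h$ is convex. Since $h(x)\le\sup_{y\in C}\|y\|/\|x\|$, it is locally bounded and hence locally Lipschitz.

By Lemma 3, choose a point of differentiability $z\in\operatorname{int}C$ outside the line $\mathbb RP_C0$. Put $b=h(z)z$. Homogeneity gives (i), differentiability at $b$, and $\langle\nabla h(b),b\rangle=-1$.

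If the two vectors were dependent, then $\nabla h(b)=-b/\|b\|^2$. Convexity would give $\langle b,x-b\rangle\ge0$ on $\operatorname{int}C$, and hence $b=P_C0$. This proves (ii). In (iii), $x$ lies strictly between $h(x)x\in C$ and $x/h(z)\in\operatorname{int}C$. ∎

Fix $\kappa\in[0,1]$ from now on. The value $\kappa=1$ corresponds to (2), and $\kappa=0$ to Halpern's form.

**Algorithm 6.** Given $x_0\in C$ and anchors $u_n\in C$, put

$$y_n=\kappa\alpha_nx_n+(1-\kappa\alpha_n)Tx_n,\qquad x_{n+1}=\alpha_nu_n+(1-\alpha_n)y_n.\tag{3}$$

A *window rule* is the choice

$$u_n=\lambda_nx_n,\qquad\lambda_n=\max_{n-m_n\le j\le n}h(x_j),\tag{4}$$

where $m_0=0$ and $m_{n+1}-m_n\in\{0,1\}$. Its *length* is $m=\lim m_n\le\infty$.

Taking $m_n=n$ and $\kappa=1$ recovers (2). We often write (3) as

$$x_{n+1}=Tx_n+\alpha_nv_n,\qquad v_n=u_n-Tx_n+\kappa(1-\alpha_n)(x_n-Tx_n).\tag{5}$$

If $C$ is bounded, then $\|v_n\|\le M:=2\operatorname{diam}C$.

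**Definition 7.** Let $C$ be a convex body. A rule has *fading memory* if

$$u_n=f(Tx_n,x_n,x_{n-1},\dots),\qquad x_j=x_0\ \ (j<0),\tag{6}$$

where $f:C^{\mathbb N}\to C$ is continuous at every point of $(\operatorname{int}C)^{\mathbb N}$ for the product of the norm topologies. A rule is *reliable* if $x_n\to x^\dagger$ for every nonexpansive $T$ with $\operatorname{Fix}(T)\subset\operatorname{int}C$, every $x_0\in\operatorname{int}C$, and every admissible step sequence.

The term "fading memory" comes from Boyd and Chua [12]. The class contains fixed finite windows and discounted maxima $\lambda_n=\sup_j\rho^jh(x_{n-j})$ with $0<\rho<1$. The function $f$ may depend on $C$ in any way, and may even use $P_C$.

**Theorem 8.** *Let $C$ be closed and convex, and let $\{x_n\}$ be generated by a window rule of length $m$ with admissible steps. Then $R=\sup\|x_n\|$ is finite, and the following hold.*

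*(i) If $1\le m<\infty$, then $\limsup\|x_n-Tx_n\|\le5Rm^{-1/3}$.*

*(ii) If $m=\infty$, then $\|x_n-Tx_n\|\to0$. If (D2) also holds, then $x_n\to x^\dagger$.*

*(iii) If $m=\infty$, $\kappa>0$, $\dim H<\infty$ and $C$ is a convex body, then the rule is reliable.*

*Proof.* Write $x_{n+1}=\theta_nx_n+\omega_nTx_n$, where

$$\theta_n=\alpha_n\lambda_n+\kappa\alpha_n(1-\alpha_n),\quad\omega_n=(1-\alpha_n)(1-\kappa\alpha_n),\quad\gamma_n=\alpha_n(1-\lambda_n).$$

These three numbers are nonnegative and sum to $1$. For $p\in\operatorname{Fix}(T)$,

$$\|x_{n+1}-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n\|p\|.\tag{7}$$

Thus $\{x_n\}$ is bounded and $x_{n+1}-Tx_n\to0$. We may assume $R>0$.

We next estimate the increments. Put

$$\Delta_n=x_{n+1}-x_n,\quad\Delta_n'=Tx_{n+1}-Tx_n,\quad a_n=\|\Delta_n\|,\quad D_n=\|\Delta_n-\Delta_n'\|\le2a_n.$$

Once $\omega_n\ge1/4$, the inequality $\theta_n+\gamma_n\ge\alpha_n$ gives

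$$\|\theta_n\Delta_n+\omega_n\Delta_n'\|^2\le(1-\gamma_n)a_n^2-\theta_n\omega_nD_n^2\le a_n^2-\tfrac14\alpha_nD_n^2.$$

Moreover,

$$\Delta_{n+1}=\theta_n\Delta_n+\omega_n\Delta'_n+(\theta_{n+1}-\theta_n)x_{n+1}+(\omega_{n+1}-\omega_n)Tx_{n+1}.$$

With the convention $0/0=0$, we obtain

$$a_{n+1}\le a_n+\alpha_nc_n+O(|\alpha_{n+1}-\alpha_n|),\qquad c_n=R|\lambda_{n+1}-\lambda_n|-\frac{D_n^2}{8a_n}.\tag{8}$$

The sequence $\{c_n\}$ is bounded.

Fix an integer $1\le q\le m$ and let $n$ be large. For $n\le j\le n+q$, the window at time $j$ contains $n$. Splitting it at $n$ expresses $\lambda_j$ as the maximum of a nonincreasing and a nondecreasing sequence in $[0,1]$. Hence, with all sums taken over $n\le j<n+q$,

$$\sum|\lambda_{j+1}-\lambda_j|\le2.\tag{9}$$

Suppose $a_j\ge5Rq^{-1/3}$ on this block, and put $\bar a^2=q^{-1}\sum a_j^2$. Sum the identity

$$a_j^2=\langle x_{j+1},\Delta_{j+1}\rangle-\langle x_j,\Delta_j\rangle-\langle x_{j+1},\Delta_{j+1}-\Delta_j\rangle.$$

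Since $\Delta_{j+1}-\Delta'_j\to0$, this yields $q\bar a^2\le4R^2+R\sum D_j+o(1)$. As $q\bar a^2\ge25R^2$, we have $\sum D_j\ge q\bar a^2/(2R)$ for large $n$. By the Cauchy–Schwarz inequality,

$$\sum\frac{D_j^2}{8a_j}\ge\frac{(\sum D_j)^2}{8q\bar a}\ge\frac{q\bar a^3}{32R^2}>3R.$$

Together with (9), this gives $\sum c_j\le-R$. Lemma 4 shows that $\limsup a_n\le5Rq^{-1/3}$. This proves (i) and the first assertion of (ii).

Now let $m=\infty$. Lemma 1 gives $\limsup\langle-x^\dagger,x_n-x^\dagger\rangle\le0$. Also,

$$\|x_{n+1}-x^\dagger\|^2\le(1-\gamma_n)\|x_n-x^\dagger\|^2+2\gamma_n\langle-x^\dagger,x_{n+1}-x^\dagger\rangle.$$

Lemma 2 completes (ii).

For (iii) it remains to verify (D2). Suppose that $\sum\gamma_n<\infty$, which forces $0\notin C$. By (7), $\|x_n-p\|$ converges for each fixed point $p$. A cluster point of $\{x_n\}$ is fixed, so the sequence converges to a point of $\operatorname{int}C$. Since $\kappa>0$ and $x_0$ is interior, all iterates are interior. Thus $\sup h(x_n)<1$, contradicting $\sum\gamma_n<\infty$. ∎

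## 4. Counterexamples and Lower Bounds

In this section $C$ is a convex body. Our nonconvergent examples share one form. Let $\Gamma\subset\operatorname{int}C$ be compact, and let $K\subset\operatorname{int}C$ be its closed convex hull. Let $U$ be an affine isometry of $K$ onto itself with $U\Gamma=\Gamma$. Then

$$T=UP_K:C\to C$$

is nonexpansive and $\operatorname{Fix}(T)\subset K$. Given a rule $f$ with fading memory, put

$$v(z)=f(Uz,z,U^{-1}z,\dots)-Uz+\kappa(z-Uz),\qquad z\in\Gamma.\tag{10}$$

**Lemma 9.** *Suppose there are $q\ge1$ and $c>0$ such that*

$$\sum_{j=0}^{q-1}\langle v(U^jz),U^{j+1}y-U^{j+1}z\rangle\le-c\|y-z\|\tag{11}$$

*whenever $y\in K$ and $z$ is a point of $\Gamma$ nearest to $y$. Then for each $n_0$ there is $\varepsilon>0$ with the following property. If $P_Kx_0\in\Gamma$, $V_0<\varepsilon$, and (6) holds for $n\ge n_0$, then $\operatorname{dist}(x_n,\Gamma)\to0$.*

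*Proof.* Put $\zeta_n=P_Kx_n$ and $e_n=\operatorname{dist}(\zeta_n,\Gamma)$. By (5),

$$\|\zeta_{n+1}-U\zeta_n\|\le M\alpha_n,\quad\|x_{n+1}-\zeta_{n+1}\|\le M\alpha_n,\quad e_{n+1}\le e_n+M\alpha_n.\tag{12}$$

Let $z\in\Gamma$ be nearest to $\zeta_k$. Since $U$ is an isometry, for every integer $i>-k$ both $\|x_{k+i}-U^iz\|$ and $\|Tx_{k+i}-U^{i+1}z\|$ are at most $e_k+(|i|+1)MV_0$.

The arguments of $f$ in (10) form a compact set of continuity points. Hence there are $\eta>0$ and $N\ge n_0$ such that

$$\|v_{k+j}-v(U^jz)\|\le c/(2q)\qquad(0\le j<q)\tag{13}$$

whenever $k\ge N$, $e_k\le\eta$ and $V_0\le\eta$.

For such $k$, put $\bar\alpha_k=\max_{0\le j<q}\alpha_{k+j}$. Nonexpansiveness of $P_K$, together with (12), gives

$$\begin{aligned}\|\zeta_{k+j+1}-U^{j+1}z\|^2\le{}&\|\zeta_{k+j}-U^jz\|^2+(2j+1)M^2\bar\alpha_k^2\\&+2\alpha_{k+j}\langle v_{k+j},U^{j+1}\zeta_k-U^{j+1}z\rangle.\end{aligned}$$

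Sum over $j$, replace $\alpha_{k+j}$ by $\bar\alpha_k$, and use (11) and (13). The result is

$$e_{k+q}^2\le e_k^2-c\bar\alpha_ke_k+2qM(V_k-V_{k+q})e_k+q^2M^2\bar\alpha_k^2.$$

If $e_k\ge2q^2M^2\bar\alpha_k/c$, it follows that

$$e_{k+q}\le e_k-c\bar\alpha_k/4+qM(V_k-V_{k+q}).$$

Otherwise, (12) gives $e_{k+q}\le(2q^2M^2/c+qM)V_k$. Thus, with $E_k=e_k+qMV_k$ and $L=2q^2M^2/c+2qM$,

$$E_{k+q}\le\max\{LV_k,\ E_k-c\bar\alpha_k/4\}.\tag{14}$$

We have $E_N\le(N+q)MV_0$. For small $V_0$, induction therefore gives $E_k\le\eta$ and (14) for $k=N,N+q,\dots$. Along these indices $\sum\bar\alpha_k=\infty$, so the first term attains the maximum infinitely often. After any such index $k$, all later values along the progression are at most $LV_k$. They therefore tend to zero, and (12) finishes the proof. ∎

Suppose that $K$ is a two-dimensional disc with center $p$ and radius $s$, that $\Gamma$ is its circle, and that $U$ is a rotation. In (11) we then have $y-z=-\|y-z\|(z-p)/s$. By compactness, (11) reduces to

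$$\sum_{j=0}^{q-1}\langle v(U^jz),U^{j+1}z-p\rangle>0\qquad(z\in\Gamma).\tag{15}$$

**Example 10.** Let $C=[1,3]\times[0,30]$ and $\lambda_n=h(x_n)$. The anchor at $(\xi,\eta)$ is $(1,\eta/\xi)$. Take $p=(2,20)$, $s=1/2$, $q=4$, and $U(p+(a,b))=p+(b,-a)$. At $z=p+(a,b)$ the sum in (15) is

$$\frac{40a^2-4ab}{4-a^2}+\frac{40b^2+4ab}{4-b^2}-(1+\kappa)\ge\frac52-\frac1{120}-2>0.$$

For $x_0\in\Gamma$ and small $V_0$, conditions (D1)–(D3) hold, but $\|x_n-Tx_n\|\to1/\sqrt2$.

From dimension three on, a suitable disc exists in every body. We find it by a flux argument in the spirit of Bendixson's criterion.

**Lemma 11.** *Let $\dim H\ge3$ and $0\notin C$. Let $g$ be continuous on $\operatorname{int}C$, with $0<g\le1-h$. Then some disc in $\operatorname{int}C$, with center $p$ and circle $\Gamma$, satisfies*

$$\int_\Gamma g(z)\langle z,z-p\rangle\,|dz|<0.\tag{16}$$

*Proof.* Take $b$ from Lemma 5. Since $b\ne P_C0$, some $a\in\operatorname{int}C$ has $\langle b,b-a\rangle>0$. Moving $a$ toward $b$, we may assume $\langle a,b-a\rangle>0$. Put

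$$e=\frac{b-a}{\|b-a\|},\qquad t_0=\langle a,e\rangle>0,\qquad o=a-t_0e.$$

Choose a unit vector $e'$ orthogonal to $a$ and $b$. Then $o\perp e,e'$. We work in the plane with polar coordinates

$$x(t,\psi)=o+t(e\cos\psi+e'\sin\psi).$$

The segment $[a,b)$ is interior, and $g$ tends to zero at $b$. Hence there is $t_1>t_0$ with $x(t_1,0)\in(a,b)$ and $t_1^2g(x(t_1,0))<t_0^2g(a)$. For small $\psi_0>0$, the sector $S=\{t_0\le t\le t_1,\ |\psi|\le\psi_0\}$ lies in $\operatorname{int}C$. The outward flux of the planar field $X(x)=g(x)(x-o)$ through $\partial S$ is then

$$\int_{-\psi_0}^{\psi_0}\big[t_1^2g(x(t_1,\psi))-t_0^2g(x(t_0,\psi))\big]\,d\psi<0.$$

Suppose that $X$ had nonnegative flux out of every disc of this plane contained in $\operatorname{int}C$. Its mollifications would have nonnegative divergence near $S$, and hence nonnegative flux through $\partial S$. Passing to the limit gives a contradiction. So some disc has negative flux, which is (16) because $o\perp z-p$. ∎

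**Theorem 12.** *Let $\dim H\ge3$, and let $C$ be a convex body with $0\notin C$.*

*(i) No rule with fading memory is reliable.*

*(ii) There is a disc $K\subset\operatorname{int}C$, with center $p$ and circle $\Gamma$, that depends only on $C$ and has the following property. For each window rule of finite length there are $\varepsilon>0$ and a nonexpansive $T$ with $\operatorname{Fix}(T)=\{p\}$ such that, whenever $P_Kx_0\in\Gamma$ and the steps are admissible with $V_0<\varepsilon$, conditions (D1)–(D3) hold and $\operatorname{dist}(x_n,\Gamma)\to0$.*

In (ii) the iterates have no fixed point even as a weak cluster point.

*Proof.* Let $f$ be reliable, and put $w(x)=f(x,x,\dots)-x$. We first show that $w$ points toward the origin at each $p\in\operatorname{int}C$.

If $w(p)\notin\{-tp:t\ge0\}$, there is a unit vector $e$ with $\langle p,e\rangle\ge0$ and $\langle w(p),e\rangle>0$. Let $T$ be the projection onto a short segment $[p,p+se]\subset\operatorname{int}C$. Then $x^\dagger=p$, so reliability gives $x_n\to p$ and $v_n\to w(p)$. By (5), for large $n$,

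$$\langle x_{n+1}-p,e\rangle\ge\langle x_n-p,e\rangle+\tfrac12\alpha_n\langle w(p),e\rangle.$$

This contradicts $\sum\alpha_n=\infty$.

If $w(p)=0$, let $T$ be the projection onto a short segment $[(1-s)p,p]$ and take $x_0=p$. Then $x_n=p\ne x^\dagger$ for all $n$, again a contradiction.

Thus $w(x)=-g(x)x$ with $g$ positive and continuous. Since $(1-g(x))x\in C$ and $0\notin C$, we have $g\le1-h$.

Take the disc from Lemma 11, and let $U$ be its rotation through $2\pi/q$. As $q\to\infty$, fading memory gives $v(z)\to-g(z)z$ uniformly on $\Gamma$. The sum in (15), divided by $q$, therefore converges uniformly to the mean of $-g(z)\langle z,z-p\rangle$ over $\Gamma$. This mean is positive, so Lemma 9 applies for large $q$. Since $\operatorname{Fix}(UP_K)=\{p\}$, we have proved (i).

A window rule of finite length agrees, from some index on, with a fading-memory rule for which $g=1-h$. The preceding paragraph applies, with the same disc for every length. Finally, $\limsup\lambda_n\le\max_\Gamma h<1$, which gives (D1) and (D2). ∎

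We now show that the exponent in Theorem 8(i) is exact. The circle is replaced by a traveling pulse of width about $m^{1/3}$ time steps, whose period is slightly longer than the window.

**Theorem 13.** *Let $\dim H=\infty$, and let $C$ be a convex body with $0\notin C$. There is $c=c(C,\kappa)>0$ with the following property. For each window rule of length $1\le m<\infty$ there are a nonexpansive $T$ with $\operatorname{Fix}(T)\subset\operatorname{int}C$, a point $x_0\in\operatorname{int}C$, and $\varepsilon>0$ such that, for all admissible steps with $V_0<\varepsilon$, conditions (D1)–(D3) hold and*

$$\lim_{n\to\infty}\|x_n-Tx_n\|\ge c\,m^{-1/3}.$$

*Proof.* The rotation in Theorem 12 gives a positive limiting residual for each fixed $m$. It therefore suffices to treat large $m$.

*Step 1: The pulse.* Fix a smooth even function $\varphi\ge0$ supported on $[-\frac12,\frac12]$, with $\varphi'<0$ on $(0,\frac12)$ and $\int\varphi^2=1$. Put

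$$A=\varphi*\varphi,\qquad\chi(t)=\begin{cases}1-A(1-|t|),&|t|\le1,\\0,&|t|>1,\end{cases}\qquad B=A*\chi.$$

For these even functions we can use the formula

$$(F_1*F_2)'(r)=\int_0^\infty F_1'(t)[F_2(r-t)-F_2(r+t)]\,dt.$$

It shows first that $A'<0$ on $(0,1)$, and then that $B'\le0$ on $[0,\infty)$. Also, $B''(0)=-2\int_0^1A'(t)A'(1-t)\,dt<0$. Hence, for some $c_0>0$,

$$B(0)-B(r)\ge c_0\min\{r^2,1\}.\tag{17}$$

For a positive integer $W$, put $\delta=1/W$, $q=m+2W$ and $\ell=q\delta$. Assume for now that $\ell\ge4$ and $q\delta^3\le1$. In $E=L^2(\mathbb R/\ell\mathbb Z)$, let $S_t$ be translation by $t$, and put

$$\varphi_t=S_t\varphi,\qquad N=\int_{-1}^1\chi(t)\varphi_{-t}\,dt.$$

For $|r|\le\ell/2$ we have $\langle\varphi_0,\varphi_r\rangle=A(r)$ and $\langle N,\varphi_r\rangle=B(r)$.

Below, $s>0$ is a small parameter. Implied constants are independent of $s,m,W$. The symbol $o(\cdot)$ refers to $s\to0$, uniformly in all other variables.

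*Step 2: Placing the pulse in $C$.* Take $b$ from Lemma 5 and put $a=\nabla h(b)$. We need a linear isometry $J:E\to H$ with

$$J^*a=\beta\varphi_1,\qquad J^*b=-\beta\varphi_0,\tag{18}$$

where $\beta>0$ depends only on $a,b$.

Let $a^*,b^*$ be the dual basis in $\operatorname{span}\{a,b\}$. For small $\beta$, the identity minus the Gram matrix of $\beta a^*,-\beta b^*$ is positive definite. It is therefore the Gram matrix of some $w,w'\perp a,b$. Send the orthonormal pair $\varphi_1,\varphi_0$ to $\beta a^*+w,\,-\beta b^*+w'$. Embed its orthogonal complement isometrically into $\{a,b,w,w'\}^\perp$. This gives (18).

It follows that

$$\eta(t):=h(b+sJ\varphi_t)=1+s\beta\langle\varphi_1,\varphi_t\rangle+o(s).\tag{19}$$

For small $s$, the maximum $\eta^*=1+s\beta+o(s)$ is attained at some $t^*\in(0,2)$. Let $a'$ be a subgradient of $h$ at $b+sJ\varphi_{t^*}$. Then $\|a'\|=O(1)$ and

$$0\ge\eta(t)-\eta^*\ge s\langle J^*a',\varphi_t-\varphi_{t^*}\rangle.$$

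The right side is smooth, has its maximum at $t^*$, and has second derivative $O(s)$. Thus

$$\eta^*-\eta(t)=O(s|t-t^*|^2).\tag{20}$$

Put $\tau=\eta^*/(1-s\delta^2)=1+O(s)$ and

$$z(t)=\tau(b+sJ\varphi_t),\qquad\Gamma=\{z(t):t\in\mathbb R/\ell\mathbb Z\}.$$

Then $h\le1-s\delta^2$ on $\Gamma$, so $\Gamma\subset\operatorname{int}C$ by Lemma 5(iii). The translation $S_\delta$ induces an affine isometry $U$ of $K$ with $Uz(t)=z(t+\delta)$.

*Step 3: The window along the orbit.* Formula (10) becomes

$$v(z(t))=(1+\kappa)(z(t)-z(t+\delta))-g(t)z(t),\tag{21}$$

where

$$g(t)=s\delta^2+\tau^{-1}\Big(\eta^*-\max_{0\le i\le m}\eta(t-i\delta)\Big).$$

The points $t-i\delta$ form a grid of mesh $\delta$ on the complement of the arc $(t,t+2)$.

If $2\le|t|\le\ell/2$, this complement contains $t^*$, so (20) gives $g(t)=O(s\delta^2)$. If $|t|\le2$, the maximum of $r\mapsto\langle\varphi_1,\varphi_r\rangle$ on the complement is $1-\chi(t)$. In that case (19) gives

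$$g(t)=s\beta\chi(t)+o(s)+O(s\delta).$$

For any $t_0$, the points $t_j=t_0+j\delta$, $0\le j<q$, form a grid on the whole circle. Only $O(1/\delta)$ of them lie in $[-2,2]$. Comparing a Riemann sum with its integral, we obtain

$$\Big\|\frac\delta s\sum_jg(t_j)\varphi_{-t_j-\delta}-\beta N\Big\|\le o(1)+O(\delta+q\delta^3),\qquad\frac\delta s\sum_jg(t_j)=O(1).\tag{22}$$

*Step 4: Verification of (11).* Let $y\in K$, and let $z(t_0)$ be nearest to $y$ in $\Gamma$. For some probability measure $\nu$ on $[-\ell/2,\ell/2]$,

$$y-z(t_0)=\tau sJS_{t_0}\xi,\qquad\xi=\int(\varphi_r-\varphi_0)\,d\nu(r).$$

Minimality of the distance gives $\xi\perp\varphi'$. The component of $\varphi_r-\varphi_0$ orthogonal to $\varphi'$ has norm $O(\min\{r^2,1\})$. Hence $\|\xi\|=O(\int\min\{r^2,1\}\,d\nu)$, and (17) yields

$$\langle N,\xi\rangle\le-c_1\|\xi\|,\tag{23}$$

where $c_1>0$ depends only on $\varphi$. The same orthogonality gives $\langle\varphi_{-\delta}-\varphi_0,\xi\rangle=O(\delta^2)\|\xi\|$.

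By (18) and (21), the left side of (11) equals

$$\tau^2s\sum_j\big\langle(1+\kappa)s(\varphi_{-\delta}-\varphi_0)+g(t_j)(\beta\varphi_{-t_j-\delta}-s\varphi_{-\delta}),\ \xi\big\rangle.$$

By (22) and (23), this is at most

$$\frac{\tau^2s^2}{\delta}\big[-\beta^2c_1+o(1)+O(\delta+q\delta^3)\big]\|\xi\|.$$

Fix $s$ and $\varepsilon_0\in(0,1)$, independently of $m$, so that the bracket is at most $-\beta^2c_1/2$ whenever $\delta,q\delta^3\le\varepsilon_0$. Take

$$W=\lceil(2m/\varepsilon_0)^{1/3}\rceil.$$

For large $m$ we have $2W\le m$ and $\delta\le\varepsilon_0$. Then $\ell\ge4$ and $q\delta^3\le\varepsilon_0$, so (11) holds.

Lemma 9, with $x_0\in\Gamma$, now gives $\operatorname{dist}(x_n,\Gamma)\to0$. Hence $\limsup\lambda_n<1$, and (D1)–(D3) hold. Moreover,

$$\|x_n-Tx_n\|\to\tau s\|\varphi_\delta-\varphi_0\|=\tau s\sqrt{2-2A(\delta)}\ge c\,m^{-1/3},$$

because $A''(0)<0$. ∎

It remains to show that the dimension in Theorem 12(i) cannot be lowered. In spite of Example 10, every planar body has a reliable rule with no memory at all. The proof uses the classical fact that nonexpansive dynamics is isometric on limit sets (compare [13]).

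**Theorem 14.** *A convex body $C\subset H$ admits a reliable rule with fading memory if and only if $0\in C$ or $\dim H\le2$.*

*Proof.* Necessity is Theorem 12(i). If $0\in C$ or $\dim H=1$, take $u_n=P_C0$. After a translation, Theorem 8(ii) gives $x_n\to P_{\operatorname{Fix}(T)}P_C0=x^\dagger$.

Now let $H=\mathbb R^2$ and $0\notin C$. Put $R=\max_C\|x\|$, $\epsilon=10^{-6}R^{-2}$, and

$$\widehat C=\{tx:t\ge1,\ x\in C\},\qquad d(x)=\operatorname{dist}(x,H\setminus\widehat C),\qquad G(x)=d(x)^2x.$$

The function $d$ is $1$-Lipschitz and positive on $\operatorname{int}C$. It satisfies $d(x)\le\|x\|$, and $d(tx)\ge d(x)$ for $t\ge1$. Consequently, almost everywhere,

$$\|DG(x)\|\le3d(x)\|x\|,\qquad\operatorname{div}G\ge2d^2.\tag{24}$$

We use the rule $u_n=x_n-\epsilon G(x_n)$. Since $\|u_n-x_n\|\le d(x_n)$, the anchor lies in the closed set $\widehat C$. It also lies on $[0,x_n]$, so it belongs to $C$.

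Let $\operatorname{Fix}(T)\subset\operatorname{int}C$, and put $p=x^\dagger$ and

$$\Phi(x)=\|x-Tx\|^2+2\epsilon\langle G(x),Tx-p\rangle.$$

In (5) we have $\alpha_nv_n=\beta_n(x_n-Tx_n)-\alpha_n\epsilon G(x_n)$ with $\beta_n\in[\alpha_n,1]$. The identity

$$2\langle x-Tx,Tx-p\rangle=\|x-p\|^2-\|Tx-p\|^2-\|x-Tx\|^2$$

then gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\alpha_n\big(M^2\alpha_n-\Phi(x_n)\big).\tag{25}$$

We claim that the orbit average $\overline\Phi(x)=\lim_n n^{-1}\sum_{k<n}\Phi(T^kx)$ is positive at every recurrent point $x\ne p$. For such a point, $\|T^kx-p\|$ and $\|T^{k+j}x-T^kx\|$ are nonincreasing in $k$, and hence constant by recurrence. Thus $T^kx=p+Q^k(x-p)$ for an orthogonal map $Q$. There are two cases.

*Case 1: $Q^2=I$.* Write $x=z+y$ and $Tx=z-y$. Then $y\perp z-p$. The point $Tz$ is within $\|y\|$ of both $z+y$ and $z-y$, so $Tz=z$. Lemma 1 gives $\langle z,z-p\rangle\ge\|z-p\|^2$. Since $G$ is $3R^2$-Lipschitz on $C$,

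$$\overline\Phi(x)\ge(4-6\epsilon R^2)\|y\|^2+\epsilon\big(d(z+y)^2+d(z-y)^2\big)\|z-p\|^2>0.$$

When $y=0$, positivity uses the fact that $z$ is interior.

*Case 2: $Q$ is a rotation through $\phi$, with $0<|\phi|<\pi$.* Put $s=\|x-p\|$ and $d_0=d(p)$. The orbit is equidistributed on a circle, or on the vertices of a regular $q$-gon with $q\ge3$ and $2\pi/q\le|\phi|$. In either case $s/2\le d_0\le R$.

By (24), $G$ is Lipschitz with constant $L=27Rd_0$ on the disc $D$ of center $p$ and radius $s$. Hence

$$\psi(y)=\langle G(p+y)-G(p),y\rangle$$

is $2Ls$-Lipschitz for $\|y\|\le s$. Its mean over $\|y\|=s$ is

$$\frac1{2\pi}\int_D\operatorname{div}G\ge\frac1\pi\int_Dd^2\ge\frac{s^2d_0^2}{64},$$

because $d\ge d_0/2$ within distance $s/4$ of $p$.

The orbit mean of $\psi$ differs from this circle mean by at most $Ls^2|\phi|$. Since $y$ has orbit mean zero, the orbit mean of $\langle G(p+y),Qy\rangle$ differs from that of $\psi$ by at most another $Ls^2|\phi|$. Therefore

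$$\frac{\overline\Phi(x)}{s^2}\ge\frac{4\phi^2}{\pi^2}+2\epsilon\Big(\frac{d_0^2}{64}-54Rd_0|\phi|\Big)\ge\Big(\frac4{\pi^2}-32\cdot54^2\epsilon R^2\Big)\phi^2>0.$$

This proves the claim. By Poincaré recurrence and Birkhoff's ergodic theorem, $\int\Phi\,d\mu>0$ for every $T$-invariant probability measure $\mu$ with $\mu\{p\}=0$.

Finally, fix $\varepsilon>0$. Suppose that, for every $q$, inequality (25) fails the block hypothesis of Lemma 4 with $\delta=1/q$. Then there is a block of $q$ iterates, starting after time $q$, on which

$$\|x_j-p\|^2\ge\varepsilon,\qquad\sum_j\big(\Phi(x_j)-M^2\alpha_j\big)<1.$$

The empirical measures of these blocks have a weak limit point $\mu$ as $q\to\infty$. It is invariant because $x_{j+1}-Tx_j\to0$. It also satisfies $\mu\{p\}=0$ and $\int\Phi\,d\mu\le0$, a contradiction. Lemma 4 thus applies for every $\varepsilon$, and $x_n\to p$. ∎

**Remark 15.** Translating a given point $u\in H$ to the origin transfers all these results to the computation of $P_{\operatorname{Fix}(T)}u$, and hence to Algorithm 11 and Theorem 12 of [4]. We have not determined the order of the limiting residual, as a function of $m$, in a fixed finite dimension.
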